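\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\mathrm{id}}

\title{Can a System be Discovered Exactly from Inexact Data?\\ Chaos and Discovery at Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what one infinitely long trajectory reveals about a differential equation when time is measured exactly, but the state carries an arbitrary error of small fixed size $\delta$. For almost every analytic vector field, in any dimension, we prove that a trajectory accumulating on a chaotic hyperbolic basic set \emph{determines the field near that set up to an analytic change of coordinates}, among all fields obeying an a priori analytic bound. A trajectory converging to a hyperbolic equilibrium, a hyperbolic cycle or a normally hyperbolic analytic quasi-periodic torus never determines the field in this sense. In a generic finite dictionary containing the true field, the coordinate freedom disappears, and for trajectories drawn from a Gibbs measure on the basic set the worst-case error at time $T$ has order $\delta/\sqrt T$. Finally, within the Lorenz family, the three classical parameters are determined exactly by finite-precision observation of any trajectory that fills the attractor.
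\end{abstract}

\section{Introduction}
Data-driven discovery of a system $\dot u=F(u)$ presupposes that the data single out $F$. Shumaylov, Zaika, Scholl, Kutyniok, Horesh and Sch\"onlieb \cite{source} proposed that chaos is what makes this happen. They proved that an exact trajectory filling an attractor of dimension greater than $d-1$ in $\R^d$ determines an analytic field, and applied this to the Lorenz system.

Their theory leaves two gaps. First, exact data do not separate chaotic from regular motion: as they observe, a damped linear oscillator is also analytically discoverable. Second, under observation errors of size $\delta$, with derivatives of size $\delta_v$, their error bound in a finite dictionary is $O(\delta+\delta_v+T^{-1/2})$. It does not tend to zero as the observation time $T$ grows. Such a floor looks inevitable, because errors that are only bounded cannot be averaged out.

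In this article we keep $\delta$ fixed and let the errors be arbitrary. A small change of coordinates can then be hidden in the errors. We show that near a horseshoe or a chaotic hyperbolic attractor of a typical analytic system, \emph{nothing else can} (Theorem~\ref{thm:main}), however small the dimension of that set. For the standard regular motions the conclusion fails (Theorem~\ref{thm:regular}). We also remove the noise floor for generic dictionaries (Theorem~\ref{thm:rate}) and for the Lorenz parameters (Theorem~\ref{thm:lorenz}).

The mechanism is timing. A chaotic trajectory follows each of infinitely many periodic orbits for arbitrarily long. A model with one period slightly wrong eventually falls out of step by more than $\delta$. Coarse data therefore contain infinitely many exact numbers. The main work is to prove that these numbers, which live on a fractal, determine the dynamics on an open neighbourhood of it.

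\subsection{Historical Context}
Astronomers have long obtained precise periods from imprecise positions by counting many revolutions. In hyperbolic dynamics, Liv\v sic's theorem shows that matching periods turn an orbit equivalence into a continuous conjugacy. Whether that conjugacy is smooth is a central question of rigidity theory. It was recently answered for generic three-dimensional Anosov flows and their perturbations \cite{GLRH}. Appendix~\ref{app:related} describes what we take from this literature.

\section{Minimal Mathematical Background}
Vector fields are defined near a closed ball $X\subset\R^d$. The true field $F$ has flow $\phi^t$, and a candidate $G$ has flow $\psi^t$. The observed trajectory $x(t)$, $t\ge0$, stays in a compact subset of the interior of $X$ and has limit set $\omega(x)$.

A \emph{basic set} is a compact, invariant, hyperbolic, transitive and locally maximal set. It is \emph{chaotic} if it is not a single equilibrium or periodic orbit, or equivalently if it has positive entropy. By the Birkhoff--Smale theorem, an attractor containing a transverse homoclinic orbit of a hyperbolic cycle contains a chaotic basic set. The attractor itself need not be hyperbolic.

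A \emph{bounded class} is a set of real-analytic fields that extend holomorphically, with a common bound, to a common complex neighbourhood of $X$. A property holds for \emph{almost every} analytic field if, for every analytic $F_0$ and every $c>0$, it holds almost surely for
\begin{equation}\label{eq:random}
F(u)=F_0(u)+c\sum_{\alpha\in\mathbb N^d}g_\alpha\frac{u^\alpha}{\alpha!},
\end{equation}
where the $g_\alpha$ are independent standard Gaussian vectors in $\R^d$.

\section{Discoverability}
\begin{definition*}[Consistency]
$G$ is \emph{$\delta$-consistent} with $x$ on $[0,T]$ if it has a trajectory $z$ with $|z(t)-x(t)|\le\delta$ on $[0,T]$. When no interval is named, it is $[0,\infty)$.
\end{definition*}
This says precisely that some data set is within $\delta/2$ both of $x$ and of a trajectory of $G$. If $H$ is a diffeomorphism within $\delta$ of the identity, then $H_*F$ is $\delta$-consistent. Recovery up to coordinates is therefore the most one can ask of a general model class.

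\begin{definition*}[Discoverability at Finite Precision]
Let $\Lambda\subseteq\omega(x)$ be compact and invariant. An analytic field $F$ is \emph{discoverable at finite precision} from $x$ near $\Lambda$ if, for every bounded class $\mathcal B$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. For each $\delta$-consistent $G\in\mathcal B$ there is an analytic diffeomorphism $H$, from a neighbourhood of $\Lambda$ in $\R^d$ onto its image, such that
\begin{equation}\label{eq:conj}
DH\cdot F=G\circ H
\end{equation}
on that neighbourhood, and $|H-\id|\le\varepsilon$ on $\Lambda$.
\end{definition*}
Equation \eqref{eq:conj} has no error term. A consistent model has exactly the right Floquet multipliers, Lyapunov exponents and fractal dimensions on $H(\Lambda)$. If $\Lambda$ is an attractor, the model also reproduces, through $H$ and for all future time, every unobserved trajectory starting near $\Lambda$.

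\section{Main Results}
We call a chaotic basic set \emph{nondegenerate} if one of its periodic orbits has Diophantine multipliers, and $d-1$ numbers attached to one homoclinic orbit are nonzero (Definition~\ref{def:nondeg}).

\begin{theorem}\label{thm:main}
Let $F$ be analytic. If $\omega(x)$ contains a nondegenerate chaotic basic set $\Lambda$, then $F$ is discoverable at finite precision from $x$ near $\Lambda$. For almost every analytic field, all chaotic basic sets in the interior of $X$ are nondegenerate.
\end{theorem}

Consistency supplies a continuous conjugacy on $\Lambda$ alone. The following rigidity theorem carries it off $\Lambda$. It needs no bunching, conformality or preserved geometric structure.

\begin{theorem}\label{thm:rigid}
Let $\Lambda$ be a nondegenerate chaotic basic set of an analytic field $F$, holomorphic on a complex neighbourhood $\Omega$ of $\Lambda$. There is $\varepsilon>0$ with the following property. Suppose the real field $G$ is holomorphic with $|G-F|\le\varepsilon$ on $\Omega$, and $h:\Lambda\to\R^d$ is a continuous injection with $h\phi^t=\psi^th$ and $|h-\id|\le\varepsilon$. Then $h$ extends to an analytic diffeomorphism $H$ on a neighbourhood of $\Lambda$, satisfying \eqref{eq:conj}.
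\end{theorem}

Regular motion behaves in the opposite way. This includes the damped oscillator of \cite{source}.

\begin{theorem}\label{thm:regular}
Let $F$ be analytic. If $\omega(x)$ is a hyperbolic equilibrium, a hyperbolic periodic orbit, or a normally hyperbolic analytic torus with quasi-periodic flow, then $F$ is not discoverable at finite precision from $x$ near $\omega(x)$.
\end{theorem}

\begin{corollary}
For almost every analytic field and every trajectory whose limit set is a basic set, the field is discoverable at finite precision near that set if and only if the set is chaotic.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:regular}.
\end{proof}

For the Lorenz family
\begin{equation}\label{eq:lorenz}
\dot u_1=\sigma(u_2-u_1),\qquad \dot u_2=u_1(\rho-u_3)-u_2,\qquad \dot u_3=u_1u_2-\beta u_3,
\end{equation}
we need no genericity assumption, and no computation beyond the published work establishing the structure of the attractor.

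\begin{theorem}\label{thm:lorenz}
There is $\delta>0$ with the following property. Let $x$ solve \eqref{eq:lorenz} with $(\sigma,\rho,\beta)=(10,28,8/3)$, and let $\omega(x)$ be the Lorenz attractor. Then no other parameter triple is $\delta$-consistent with $x$.
\end{theorem}

\section{On Full Well-Posedness}
We turn to finite observation times and finite dictionaries. Here $F$ need only be $C^\infty$. Let $\Lambda$ be a chaotic basic set, and let $\HH\ni F$ be a finite-dimensional normed space of $C^\infty$ fields. For a periodic orbit $P\subset\Lambda$, let $\dot\tau_P(v)$ be the derivative of its period when $F$ is perturbed in the direction $v$. We say that $\Lambda$ \emph{resolves} $\HH$ if no nonzero $v\in\HH$ has $\dot\tau_P(v)=0$ for all $P$. Put
\[
R_T=\sup\{\|G-F\|: G\in\HH\text{ is $\delta$-consistent with $x$ on }[0,T]\}.
\]

\begin{theorem}\label{thm:rate}
For each $q\ge1$, $\Lambda$ resolves $\operatorname{span}(F,v_1,\dots,v_q)$ for an open dense set of tuples of $C^\infty$ fields. Whenever $\Lambda$ resolves $\HH$, there is $\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.
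\begin{enumerate}
\item[(i)] If $\omega(x)\supseteq\Lambda$, then $F$ is the only $\delta$-consistent element of $\HH$, and $R_T\to0$.
\item[(ii)] Let $\dim\HH\ge2$, and draw $x(0)$ from the Gibbs measure of a H\"older potential on $\Lambda$, for example the SRB measure if $\Lambda$ is an attractor. For each $\varepsilon>0$ there is $C$, independent of $\delta$, such that for all sufficiently large $T$, with probability at least $1-\varepsilon$,
\[
C^{-1}\frac{\delta}{\sqrt T}\le R_T\le C\frac{\delta}{\sqrt T}.
\]
\end{enumerate}
\end{theorem}
If the errors are at most $\delta/2$, any model with a trajectory fitting the data to that tolerance is within $R_T$ of the truth. Conversely, two fields at distance comparable to $R_T$ can produce the same data. Nothing is assumed about the mean, independence or derivative of the errors.

\section{Discussion}
With exact data, chaos helps by exploring a large set. At finite precision it helps by providing many periods, and the size of the set is irrelevant. The results therefore apply to low-dimensional chaos in a high-dimensional state space.

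\paragraph{Limitations:} Time stamps must be exact, and our thresholds $\delta$ are not explicit. Theorem~\ref{thm:main} concerns a neighbourhood of a hyperbolic set, which may be only part of the attractor. Theorem~\ref{thm:regular} does not cover every zero-entropy motion. A dictionary invariant under translations, such as all polynomials of a given degree, is not resolved. For such dictionaries the relevant statement is Theorem~\ref{thm:main}. We have not checked its nondegeneracy condition for the Lorenz field, and Theorem~\ref{thm:lorenz} concerns only the family \eqref{eq:lorenz}. We give no efficient algorithm for finding a consistent model.

\appendix
\section{Related Works}\label{app:related}
\paragraph{Identifiability.} Uniqueness from exact data is studied in \cite{Sch,source,BHOT}, and the effect of the dynamical regime on regression in \cite{GAL}. Tran and Ward \cite{TW} recover chaotic polynomial systems exactly when part of the record is corrupted and the rest is clean. Lalley \cite{Lal} reconstructs hyperbolic orbits from bounded independent noise. Our error model, in which every observation may be corrupted adversarially, is that of set-membership estimation \cite{MV}.

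\paragraph{Rigidity.} Smoothness of time-preserving conjugacies is proved for classes of codimension one and three-dimensional Anosov flows in \cite{GRH,GLRH}. Florio and Leguil \cite{FL} treat basic sets of three-dimensional contact flows, with smoothness in Whitney's sense. De Simoi, Kaloshin and Leguil \cite{DKL} recover symmetric analytic billiards from periods. We take from \cite{DKL,GLRH} the idea of reading multipliers and normal-form data off orbits near a homoclinic loop. Our additions are the argument in arbitrary dimension and the continuation of the conjugacy to a neighbourhood of the whole basic set. Lemma~\ref{lem:unique} is a version of non-integrability arguments of Moser, Dovbysh \cite{Dov} and Cresson \cite{Cre}. The Lorenz proof uses the matching-function idea of \cite{GRH}, and the observation in \cite{AMV,AM16} that the singularity forces joint non-integrability.

\section{Mathematical Background}
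Let $\Lambda$ be a chaotic basic set, with splitting $E^s\oplus\R F\oplus E^u$. A \emph{leaf} always means a strong stable or strong unstable manifold, while $W^s,W^u$ denote the weak manifolds. We use four standard facts. Constants $c,C$ may change from line to line.

\paragraph{(H1) Product structure \cite{FH}.} $\Lambda$ has local product structure and infinitely many periodic orbits. For each periodic $P\subset\Lambda$, the points of $\Lambda$ homoclinic to $P$ are dense in $\Lambda$. Consequently $\Lambda\cap W^s(P)$ meets the unstable leaf of any $w\in\Lambda$ arbitrarily near $w$. If $w_n\to w$ in $\Lambda$, each point of $\Lambda$ on the local unstable leaf of $w$ is a limit of points of $\Lambda$ on the leaves of $w_n$. A H\"older function with zero integral over all periodic orbits is the derivative along the flow of a continuous function (Liv\v sic).

\paragraph{(H2) Structural stability \cite{KKPW,Con}.} For $G$ that is $C^2$-close to $F$, there are a homeomorphism $h_G$ from $\Lambda$ to a basic set of $G$ and a H\"older function $k_G$ with
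\[
h_G(\phi^tw)=\psi^{\,t+\ell_G(w,t)}h_G(w),\qquad \ell_G(w,t)=\int_0^tk_G(\phi^sw)\,ds .
\]
As $G\to F$, $(h_G,k_G)\to(\id,0)$ uniformly. Along a smooth family, and for any finite $K$, the pair depends $C^K$ on the parameter in a suitable H\"older norm.

\paragraph{(H3) Complex leaves.} Let $F$ be analytic. For small $r$, the local unstable leaf of $w\in\Lambda$ extends to a holomorphic graph $L_w(r)$ over the ball of radius $r$ in $E^u_w\otimes\CC$. These graphs depend H\"older continuously on $w$ in the uniform norm. There is $T_0$ such that $\phi^{-T_0}L_w(r)\subset L_{\phi^{-T_0}w}(r/2)$ for all small $r$. This is the Hadamard--Perron theorem \cite{HPS}, with the graph transform acting on holomorphic graphs.

\paragraph{(H4) Limit laws \cite{MN,MT}.} Under a Gibbs measure, integrals of a vector-valued H\"older function $f$ of mean zero satisfy the functional central limit theorem. A scalar $f$ has zero limiting variance only if it integrates to zero over every periodic orbit. Also $\|\int_0^Tf\circ\phi^t\,dt\|_{L^2}\le C\|f\|\sqrt T$, where $\|f\|$ is the H\"older norm. Uniformity in $f$ follows from the uniform boundedness principle.

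\section{Discoverability}
We first show that a consistent model cannot accumulate a time lag.

\begin{lemma}\label{lem:lag}
Let $G$ be $C^2$-close to $F$, let $w\in\Lambda$, and suppose $e=\delta+\sup|h_G-\id|$ is small. If $G$ is $\delta$-consistent with $\phi^tw$ on $[0,T]$, then $|\ell_G(w,t)|\le Ce$ on $[0,T]$, with $C$ independent of $G,w,T$.
\end{lemma}
\begin{proof}
Let $z$ be the consistent trajectory and $y(s)=\psi^sh_G(w)$, so that $|z(t)-y(t+\ell_G(w,t))|\le e$. The implicit function theorem gives a $C^1$ function $s(t)$, with $|s(t)-t-\ell_G(w,t)|\le Ce$, such that $n=z(t)-y(s(t))$ is orthogonal to $G(y(s(t)))$. Then $|n|\le Ce$, and differentiating the orthogonality relation gives $|s'-1|\le C|n|$.

Modulo the flow direction, $dn/ds=DG(y)n+O(|n|^2)$. The linear part has an exponential dichotomy, uniformly in $G$ and $w$. A solution that stays small on the whole interval therefore satisfies
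\[
|n|\le Ce\,\big(\exp(-ct)+\exp(-c(T-t))\big).
\]
Integrating $s'-1$ gives $|s(t)-t|\le Ce$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:clock}
Let $G$ and $e$ be as above. If $G$ is $\delta$-consistent with $x$ and $\Lambda\subseteq\omega(x)$, then $h_G$ preserves all periods. Moreover, there is a continuous injection $h$ on $\Lambda$ with $h\phi^t=\psi^th$ and $|h-\id|\le Ce$.
\end{proposition}
\begin{proof}
Taking limits of time translates of $(x,z)$ shows that $G$ is $\delta$-consistent with every trajectory in $\Lambda$. Thus $|\ell_G|\le Ce$ on $\Lambda\times[0,\infty)$, and $k_G$ integrates to zero over each periodic orbit. By (H1), $\ell_G(w,t)=u(\phi^tw)-u(w)$ with $u$ continuous. Using a dense orbit, we may normalise $u$ so that $|u|\le Ce$. Put $h(w)=\psi^{-u(w)}h_G(w)$. This map intertwines the flows. It is injective because it separates orbits and preserves minimal periods.
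\end{proof}

\begin{lemma}\label{lem:apriori}
Let $N\subseteq\omega(x)$ be compact and invariant. Let $\mathcal W$ be a finite-dimensional space of smooth fields, no nonzero element of which vanishes on $N$. For small $\delta$ and sufficiently large $T$, every $G\in F+\mathcal W$ that is $\delta$-consistent with $x$ on $[0,T]$ satisfies $\|G-F\|\le C\delta$.
\end{lemma}
\begin{proof}
Choose finitely many orbit segments in $N$ such that the time integrals along them separate $\mathcal W$. For large $T$, the trajectory $x$ has followed each segment within $\delta$, so $z$ has followed it within $2\delta$. Comparing displacements, the integral of $G-F$ along each segment is $O(\delta(1+\|G-F\|))$. Hence $\|G-F\|\le C\delta(1+\|G-F\|)$.
\end{proof}

\section{Main Results}
\subsection{Passage Times}
Let $F$ be analytic, and let $P\subset\Lambda$ be a periodic orbit of period $\tau$ through $p$. Write its nontrivial multipliers as $\nu=(\lambda,\mu)$, with $|\lambda_i|<1<|\mu_j|$, and put $\kappa=(\lambda,\mu^{-1})$. Products of vectors and their integer powers are taken coordinatewise, and multi-index powers denote monomials. Assume that for some $c,N>0$,
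\begin{equation}\label{eq:dio}
|\nu^\alpha-1|\ge c|\alpha|^{-N}\qquad(\alpha\in\mathbb Z^{d-1}\setminus\{0\}).
\end{equation}
By Siegel's theorem \cite{Pos}, the return map is holomorphically conjugate to $\zeta\mapsto\nu\zeta$. For fixed $\nu$, the radius and bound of the conjugacy depend only on a radius and bound for the return map in eigencoordinates. If the return time is $\tau+\sum_{\alpha\ne0}r_\alpha\zeta^\alpha$, move the section along the flow by the time $\sum r_\alpha\zeta^\alpha/(1-\nu^\alpha)$. The return time becomes constant, and we obtain holomorphic coordinates near $p$ with
\begin{equation}\label{eq:chart}
F=\partial_s,\qquad \phi^\tau(\xi,\eta,s)=(\lambda\xi,\mu\eta,s).
\end{equation}
At real points $s$ is real, and coordinates belonging to conjugate multipliers are conjugate.

In a small box, let $K^s=\{\xi:(\xi,0,0)\in\Lambda\}$ and $K^u=\{\eta:(0,\eta,0)\in\Lambda\}$. We identify their elements with the corresponding points. The unstable leaf of $\xi_0\in K^s$ and the stable leaf of $\eta_0\in K^u$ are analytic graphs across the box:
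\[
L^u(\xi_0)=\{(\Xi(\eta),\eta,a(\eta))\},\qquad L^s(\eta_0)=\{(\xi,\Upsilon(\xi),b(\xi))\}.
\]
Here $\Xi(0)=\xi_0$, $\Upsilon(0)=\eta_0$ and $a(0)=b(0)=0$. For small vectors $S,U$, the implicit function theorem solves
\[
\xi=\Xi(U\eta),\qquad \eta=\Upsilon(S\xi)
\]
uniquely near $(\xi_0,\eta_0)$, by holomorphic germs $\xi(S,U)$ and $\eta(S,U)$. Define
\[
\mathcal T(S,U)=b(S\xi(S,U))-a(U\eta(S,U)).
\]
Let $\xi_n,\eta_n$ be the solution at $(S,U)=\kappa^n$, and put
\[
v_n=(\xi_n,\mu^{-n}\eta_n,a(\mu^{-n}\eta_n)),\qquad v_n^+=(\lambda^n\xi_n,\eta_n,b(\lambda^n\xi_n)).
\]
By \eqref{eq:chart}, the flow carries $v_n\in L^u(\xi_0)$ to $v_n^+\in L^s(\eta_0)$ in time $n\tau+\mathcal T(\kappa^n)$. For large $n$ the whole orbit of $v_n$ stays close to the orbits of $\xi_0$ and $\eta_0$, so $v_n\in\Lambda$ by local maximality. Directly from the definitions,
\begin{gather}
\eta(0,U)=\eta_0,\qquad \xi(0,U)=\Xi(U\eta_0),\qquad \mathcal T(0,U)=-a(U\eta_0),\label{eq:axis}\\
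\partial_{S_i}\mathcal T(0)=\partial_ib(0)\,\xi_{0,i},\qquad \partial_{U_j}\mathcal T(0)=-\partial_ja(0)\,\eta_{0,j}.\label{eq:product}
\end{gather}
Since $a$ depends only on $\xi_0$ and $b$ only on $\eta_0$, each coefficient in \eqref{eq:product} is a function of $\xi_0$ times a function of $\eta_0$.

\begin{definition}\label{def:nondeg}
$\Lambda$ is \emph{nondegenerate} if some $P\subset\Lambda$ satisfies \eqref{eq:dio}, and some orbit homoclinic to $P$ passes through points $\xi_*\in K^s$ and $\eta_*\in K^u$ for which all $d-1$ numbers \eqref{eq:product} are nonzero.
\end{definition}
Moving $\xi_*$ or $\eta_*$ closer to $p$ along that orbit only shifts $n$, and does not affect the condition. The condition is also symmetric under time reversal. We assume it until Section~\ref{sec:typical}.

We will use an elementary fact. If a finite sum $\sum c_iz_i^n$ with distinct $z_i$ is $O(\varrho^n)$, then $c_i=0$ whenever $|z_i|>\varrho$. The monomials $\kappa^\alpha$, $\alpha\in\mathbb N^{d-1}$, are distinct and tend to zero. Taylor expansion therefore gives:
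\begin{equation}\label{eq:dense}
\text{a holomorphic germ vanishing at $\kappa^n$ for all large $n$ is zero.}
\end{equation}

\begin{lemma}\label{lem:unique}
Let $w\in\Lambda$. A holomorphic germ at $w$ that vanishes on $\Lambda$ is zero. This holds (a) for germs on the stable or unstable leaf of $w$, and (b) for germs on $\CC^d$.
\end{lemma}
\begin{proof}
(a) Consider the unstable leaf. By (H1) and the identity theorem, we may replace $w$ by a nearby point of $\Lambda\cap W^s(P)$ on the leaf, and then flow it to some $\xi_0\in K^s$. Write the germ as $\Phi(\eta)$ and take $\eta_0=\eta_*$. It vanishes at the points $v_n$, so $\Phi(U\eta(S,U))\equiv0$ by \eqref{eq:dense}. Setting $S=0$ gives $\Phi(U\eta_*)\equiv0$. No coordinate of $\eta_*$ vanishes, so $\Phi=0$.

(b) By (a), the germ vanishes along both leaves through each nearby point of $\Lambda$. It also vanishes along the flow line. Its first derivatives thus vanish on $\Lambda$ near $w$, and by induction so do all its derivatives.
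\end{proof}

\subsection{Rigidity near a Periodic Orbit}
To prove Theorem~\ref{thm:rigid}, it suffices to take sequences $G_m\to F$ on $\Omega$ and $h_m\to\id$, and to extend $h_m$ for all large $m$. We omit the index, and mark objects belonging to $G$ by primes, with $p'=h(p)$. The set $h(\Lambda)$ is hyperbolic for $G$, with uniform constants. Local leaves consist of points whose orbits stay close and converge, so $h$ maps local leaves into local leaves.

\begin{proposition}\label{prop:local}
There is a complex neighbourhood $Q_0$ of $p$ such that, for large $m$, $h$ agrees on $\Lambda\cap Q_0$ with a holomorphic map $H$ on $Q_0$. Moreover, $H\to\id$ uniformly as $m\to\infty$.
\end{proposition}
\begin{proof}
\emph{Step 1: the multipliers agree.} Fix $k\ge2$ with $\max|\kappa_i|^k<\min|\kappa_i|$, and take $K$ much larger than $k$. For large $m$, the multipliers $\nu'$ have no multiplicative relation up to any prescribed order. Sternberg's theorem \cite{Ste} then linearises the return map of $G$ in class $C^K$.

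The return time can be made constant in class $C^k$. Remove its Taylor polynomial as above. Using a cutoff homogeneous of degree zero, split the remainder as $R_1+R_2$, with supports in $|\eta|\le2|\xi|$ and $|\xi|\le2|\eta|$ respectively. Then move the section by
\[
\sum_{n\ge0}R_1(\nu'^n\zeta)-\sum_{n\ge1}R_2(\nu'^{-n}\zeta),
\]
which converges in $C^k$ when $K$ is large. So $G$ has $C^k$ coordinates of the form \eqref{eq:chart}. The construction of $\mathcal T'$ applies in them, with $(S,U)$ restricted to real points.

Write $\xi_0',\eta_0'$ for the images of $\xi_0,\eta_0$ under $h$, first moving these points into the domain of the chart if necessary. For large $n$, the orbit from $h(v_n)$ to $h(v_n^+)$ joins the corresponding leaves of $G$ in $n$ turns, and its endpoints tend to $\xi_0'$ and $\eta_0'$. Uniqueness in the implicit function theorem and preservation of time give
\begin{equation}\label{eq:match}
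h(v_n)=v_n',\qquad h(v_n^+)=(v_n^+)',\qquad \mathcal T(\kappa^n)=\mathcal T'(\kappa'^n).
\end{equation}
Take $(\xi_0,\eta_0)=(\xi_*,\eta_*)$ and expand the last identity through degree $k-1$. The remainders are $O(\varrho^n)$ with $\varrho<\min|\kappa_i|$. On the left, $\kappa_i^n$ has a nonzero coefficient and no other term has the same base. Hence $\kappa_i=\kappa'^\alpha$ for some $|\alpha|<k$. Since $\kappa'\to\kappa$, for large $m$ this forces $\kappa_i'=\kappa_i$.

\emph{Step 2: $h$ is linear on the axes.} Now $G$ satisfies \eqref{eq:dio} with the same multipliers, so we may replace its chart by a holomorphic one. These charts have uniform size and bounds. With convergent choices of sections and eigenvectors, their Taylor coefficients converge, so they converge uniformly to the chart of $F$ on a fixed box. We take $K^s,K^u,\xi_*,\eta_*$ well inside this box.

By \eqref{eq:match} and \eqref{eq:dense}, $\mathcal T=\mathcal T'$ for every pair $(\xi_0,\eta_0)$. Taking $\xi_0=\xi_*$ in \eqref{eq:product} gives
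\[
\partial_ja(0)\,\eta_{0,j}=\partial_ja'(0)\,\eta'_{0,j}\qquad\text{for all }\eta_0\in K^u .
\]
Both derivatives are independent of $\eta_0$, and the case $\eta_0=\eta_*$ shows that both are nonzero. Thus $h$ acts on $K^u$ as the diagonal map with entries $\eta'_{*,j}/\eta_{*,j}$. These entries tend to $1$ and respect the real structure. The same holds on $K^s$.

Rescale the coordinates of $G$ so that $\xi_0'=\xi_0$ and $\eta_0'=\eta_0$ throughout. Let $H$ be the map that is the identity in the two charts. It is real, tends to $\id$, sends $F$ to $G$, and equals $h$ on $K^s\cup K^u$.

\emph{Step 3: $H=h$ off the axes.} Let $\xi_0\in K^s\cap W^u(P)$. For a suitable large $t$, the map $\phi^{-t}$ sends $L^u(\xi_0)$ into the $\eta$-axis inside the box. On $\Lambda\cap L^u(\xi_0)$ we therefore have $h=\psi^tH\phi^{-t}$. Near $\xi_0$, the right side is an analytic map between unstable leaves. Write it as $\eta\mapsto J(\eta)$. By \eqref{eq:match} and \eqref{eq:dense},
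\[
J(U\eta(S,U))=U\eta'(S,U)\qquad\text{for every }\eta_0\in K^u .
\]
With $\eta_0=\eta_*$ and $S=0$ this reads $J(U\eta_*)=U\eta_*$, so $J=\id$. Hence $\eta(S,U)=\eta'(S,U)$ whenever $\xi_0\in W^u(P)$. By symmetry, $\xi(S,U)=\xi'(S,U)$ whenever $\eta_0\in W^s(P)$, and in particular when $\eta_0=\eta_*$.

Applying \eqref{eq:axis} with $\eta_0=\eta_*$ now gives $\Xi=\Xi'$ and $a=a'$, first as germs and then across the real box. So $H$ maps $L^u(\xi_0)$ to the corresponding leaf of $G$. The identity $J=\id$ says that $\psi^{-t}H=H\phi^{-t}$ on $L^u(\xi_0)$ near $\xi_0$, and by analyticity this holds on the whole real leaf. Therefore $H=h$ on $\Lambda\cap L^u(\xi_0)$.

By (H1), these sets and their short time translates are dense in $\Lambda\cap Q_0$, for a neighbourhood $Q_0$ independent of $m$. Continuity completes the proof.
\end{proof}

\subsection{Continuation along the Basic Set}
The flow transports $H$ to every point of $\Lambda$ whose orbit visits $Q_0$. Some orbits may never do so, and the transported domains shrink exponentially. We handle this with a uniform bound along complex leaves, followed by an argument of Hartogs type.

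Take $T_0$ from (H3), a neighbourhood $Q_1$ of $p$ with closure in $Q_0$, and then $r$ sufficiently small.

\begin{lemma}\label{lem:tube}
For large $m$ the following holds for all $t\ge0$ and $w\in\phi^t(\Lambda\cap Q_1)$. The map $H_t=\psi^tH\phi^{-t}$ is holomorphic and uniformly bounded on the $ce^{-Ct}$-neighbourhood of $L_w(r)$, and equals $h$ at the points of $\Lambda$ there. On $L_w(r)$ it satisfies $|H_t-\id|\le r/10$.
\end{lemma}
\begin{proof}
We first claim that for each $\vartheta>0$ there is $\vartheta'>0$, independent of $w\in\Lambda$, such that every holomorphic $\Phi:L_w(r)\to\CC^d$ satisfies
\begin{equation}\label{eq:small}
|\Phi|\le1,\quad |\Phi|\le\vartheta'\text{ on }\Lambda\cap L_w(r)\quad\Longrightarrow\quad|\Phi|\le\vartheta\text{ on }L_w(r/2).
\end{equation}
Otherwise, Montel's theorem gives $w_n\to w$ and counterexamples converging to a nonzero map on $L_w(r)$. By (H1) the limit vanishes on $\Lambda$ near $w$, contradicting Lemma~\ref{lem:unique}(a).

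Let $f=\phi^{T_0}$ and $g=\psi^{T_0}$. On a fixed complex neighbourhood of $\Lambda$, much wider than $r$, we have $g\to f$, and the derivatives of $f^{-1}$ and $g$ are bounded by some $A\ge1$. For $t\le T_0$ the lemma follows from Proposition~\ref{prop:local}. Assume it at time $t$. For $m$ so large that $|h-\id|\le\vartheta'r/10$, apply \eqref{eq:small} with $\vartheta=1/(2A)$. This gives $|H_t-\id|\le r/(20A)$ on $L_w(r/2)$. By (H3), the map $H_{t+T_0}=gH_tf^{-1}$ is defined on $L_{fw}(r)$ and satisfies
\[
|H_{t+T_0}-\id|\le r/20+\sup|g-f|\le r/10 .
\]
The requirements on $m$ do not depend on $t$.

Each step multiplies the derivative bound for $H_t$ by at most $A^2$. Divide the width of the neighbourhood by $A^2$ at each step. Then $f^{-1}$ maps it into the previous neighbourhood, and width times derivative bound stays below $r/10$. The values therefore stay within $r/5$ of the leaf, inside the domain of $g$. Agreement with $h$ is inherited at each step.
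\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Fix a large $m$ and any $w\in\Lambda$.

\emph{Step 1: tubes approaching the leaf of $w$.} Choose a finite, sufficiently dense subset of $\Lambda\cap W^u(P)$. The local stable leaf of $\phi^{-n}w$ meets the local weak unstable manifold of one of its points. The intersection lies in $\Lambda$, and its backward orbit enters $Q_1$ within a time $N$ independent of $n$. Flowing forward for time $n$ gives
\[
w_n\in\phi^{t_n}(\Lambda\cap Q_1),\qquad t_n\le n+N,\qquad |w_n-w|\le Ce^{-cn}.
\]

By (H1), choose $\hat w\in\Lambda\cap W^s(P)$ on $L_w(r/10)$. Its forward orbit enters $Q_0$, so $h$ has a holomorphic extension $\widehat H$ near $\hat w$. Take holomorphic coordinates $(v,y)$ centred at $\hat w$, with $v$ an affine coordinate along $E_w^u\otimes\CC$, such that the leaf is $\{y=0\}$. Scale $v$ so that the disc $\{|v|<1,\ y=0\}$ contains $w$ and lies in $L_w(r/2)$. We use the maximum norm for $y$.

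By (H3) and Lemma~\ref{lem:tube}, there are $\vartheta\in(0,1)$ and $\varrho_n=e^{-Cn}$ with the following properties for large $n$. The leaf of $w_n$ contains a graph $y=y_n(v)$ over $|v|<1$, with $|y_n|\le\varrho_n^{2\vartheta}$. The map $H_{t_n}$ is holomorphic and uniformly bounded on the tube
\[
\{|v|<1,\ |y-y_n(v)|<\varrho_n\}.
\]

\emph{Step 2: continuation to $w$.} Let $R\in(0,1]$ be the supremum of the radii for which $\widehat H$ continues to a neighbourhood of $\{|v|<R,\ y=0\}$. Fix $0<R'<R$. Then $\widehat H$ is holomorphic and bounded on $\{|v|\le R',\ |y|\le2c_1\}$ for some $c_1>0$. For large $n$, the part of the tube over $|v|<R'$ is a connected open subset of this set. By (H1) it contains points of $\Lambda$ tending to $\hat w$, so $H_{t_n}=\widehat H$ on it by Lemma~\ref{lem:unique}(b).

Expand $H_{t_n}=\sum_\alpha c_\alpha(v)(y-y_n(v))^\alpha$. Cauchy's estimates give
\[
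|c_\alpha|\le M\varrho_n^{-|\alpha|}\quad(|v|<1),\qquad |c_\alpha|\le Mc_1^{-|\alpha|}\quad(|v|\le R').
\]
Hadamard's three-circles theorem, on each complex line through $0$, yields
\[
|c_\alpha|\le M\big(c_1^{1-\vartheta}\varrho_n^{\vartheta}\big)^{-|\alpha|}\qquad(|v|\le R'^{\,1-\vartheta}).
\]
Over this larger ball the series converges for $|y-y_n(v)|<c_1^{1-\vartheta}\varrho_n^\vartheta$. Since $|y_n|\le\varrho_n^{2\vartheta}$, for large $n$ this region includes $y=0$. Hence $R\ge R'^{\,1-\vartheta}$ for all $R'<R$, which forces $R=1$. So $\widehat H$ continues to $w$.

\emph{Step 3: the continuation equals $h$.} Let $u\in\Lambda\cap W^u(P)$ be close to $w$. Over a fixed ball $|v|<R''<1$ containing $v(w)$, the leaf of $u$ lies in the domain of $\widehat H$. Lemma~\ref{lem:tube} provides a map $H_t$ on this leaf. Both maps equal $h$ at the points of $\Lambda$ near $\hat w$, so they agree on this piece of leaf by (H1) and Lemma~\ref{lem:unique}(a). Thus $\widehat H(u)=h(u)$, and Cauchy's estimate gives
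\begin{equation}\label{eq:inj}
\|(D\widehat H(u)-I)|_{E^u_u}\|\le1/10 .
\end{equation}
By density, both conclusions hold at all points of $\Lambda$ near $w$.

\emph{Step 4: gluing.} By Lemma~\ref{lem:unique}(b), the local extensions have the same germs at common points of $\Lambda$. By compactness they define one holomorphic map $H$ near $\Lambda$. The identities $\overline{H(\bar z)}=H(z)$ and \eqref{eq:conj} hold on $\Lambda$, hence near $\Lambda$ by the same lemma. It follows that $DH$ maps $E^s$, $\R F$ and $E^u$ into the corresponding bundles of $G$. It is injective on $\R F$ by \eqref{eq:conj}, on $E^u$ by \eqref{eq:inj}, and on $E^s$ by the time-reversed argument. So $H$ is a local diffeomorphism at each point of the compact set $\Lambda$, and is injective on $\Lambda$. It is therefore a diffeomorphism on a neighbourhood.
\end{proof}

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:main}]
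If it fails, there are $\mathcal B$, $\varepsilon$ and $\delta_m$-consistent fields $G_m\in\mathcal B$, with $\delta_m\to0$, none of which admits the required $H$. By Montel's theorem we may assume $G_m\to G_\infty$ on a complex neighbourhood of $X$. Every trajectory in $\Lambda$ is a uniform limit of trajectories of $G_m$, so $G_\infty=F$ on $\Lambda$. Lemma~\ref{lem:unique}(b) gives $G_\infty=F$. Proposition~\ref{prop:clock} now provides conjugacies $h_m\to\id$, and Theorem~\ref{thm:rigid} extends them for large $m$. This is a contradiction.
\end{proof}

\subsection{Typical Fields}\label{sec:typical}
\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:main}]
The field \eqref{eq:random} lies almost surely in $F_0+\mathcal V$, where $\mathcal V$ is the uniform closure of the real polynomial fields on a large complex ball. This space is separable. Hence countably many local continuations account for all hyperbolic periodic orbits and their transverse homoclinic orbits, and it suffices to treat one continuation. On the translates of any finite-dimensional space of polynomial fields, the conditional law of $F$ has a density.

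\emph{The multipliers.} Smooth perturbations near a periodic orbit change its linearised return map in every direction. Polynomials are $C^2$-dense, so this matrix is locally a submersive function of finitely many polynomial coefficients. It remains to see that almost every real matrix satisfies \eqref{eq:dio}. Near a matrix with simple spectrum, use as coordinates for the spectrum the logarithmic moduli and the arguments of the conjugate pairs. For $\alpha\ne0$, either $\log|\nu^\alpha|$ is a nonzero integer linear form in the logarithmic moduli, or $\arg\nu^\alpha$ is, modulo $\pi$, a nonzero integer linear form in the arguments. Locally, the set where $|\nu^\alpha-1|<|\alpha|^{-N}$ thus has measure $O(|\alpha|^{-N})$. For $N>d$, Borel--Cantelli gives the claim.

\emph{The homoclinic orbit.} The numbers \eqref{eq:product} involve the chart only through its first jets along the two axes. Along the $\eta$-axis, this jet consists of $F$, a parametrisation $\iota$ of the axis, and vector fields $e_i$ satisfying
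\[
\phi^\tau\iota(\eta)=\iota(\mu\eta),\qquad D\phi^\tau(\iota(\eta))\,e_i(\eta)=\lambda_ie_i(\mu\eta).
\]
Since $\mu$ is expanding, these equations have no small divisors. Finitely many non-resonance conditions determine the low-order Taylor coefficients from the eigenvectors, and a contraction gives the remainder, as in \cite{CFL}. The $\xi$-axis is symmetric. So, near a field satisfying \eqref{eq:dio}, the product $\Pi$ of the numbers \eqref{eq:product} is defined and continuous on a $C^K$-neighbourhood, for large $K$. It is analytic along analytic families.

Take a small flow box on the homoclinic orbit, away from $P$ and its local invariant manifolds. A small smooth perturbation in the box can translate the transition map. By transversality this moves $(\xi_*,\eta_*)$ over an open set, so we can make all their coordinates nonzero. A time change in the box then adds an arbitrary small function to the flight time. This leaves $\xi_*,\eta_*$ fixed and adds arbitrary small real covectors to $da(0)$ and $db(0)$. Thus an arbitrarily $C^K$-small perturbation $v$ makes $\Pi\ne0$. By continuity we can take $v$ polynomial.

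For every nearby $F_1\in F_0+\mathcal V$, the function $t\mapsto\Pi(F_1+tv)$ is analytic on $[-1,1]$ and nonzero at $t=1$. Locally, the zero set of $\Pi$ therefore meets each line parallel to $v$ in a countable set, and has probability zero. Every chaotic basic set contains a periodic orbit with a transverse homoclinic orbit, which finishes the proof.
\end{proof}

\subsection{Regular Motion}
\begin{proof}[Proof of Theorem~\ref{thm:regular}]
The set $N=\omega(x)$ is a compact analytic submanifold of positive codimension, with a unique invariant probability measure $\pi$. By Cartan's Theorem A, there are analytic functions $f_1,\dots,f_k$ on $\R^d$ that vanish on $N$ and have no common critical point on $N$. Put
\[
G_c=F+c\,\nabla\textstyle\sum_if_i^2,\qquad 0<c\le1 .
\]
These fields form a bounded class and agree with $F$ on $N$. For small $c$, the set $N$ is normally hyperbolic for $G_c$, is the maximal invariant set in a fixed neighbourhood, and has local stable leaves depending continuously on $c$ \cite{HPS}.

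Fix $\delta>0$. For large $T$, the point $x(T)$ lies on the stable leaf of some $w\in N$, as close to $w$ as we wish. For small $c$, choose $z(T)$ near $x(T)$ on the stable leaf of $w$ for $G_c$. For $t\ge T$, both trajectories stay within $\delta/2$ of $\phi^{t-T}w$. On $[0,T]$ they are $\delta$-close by continuous dependence. So $G_c$ is $\delta$-consistent for all small $c$.

A conjugacy $H$ close to the identity on $N$ would map $N$ into $N$, and hence preserve $\pi$. By \eqref{eq:conj}, $(\operatorname{div}G_c)\circ H-\operatorname{div}F$ is the derivative of $\log|\det DH|$ along $F$. The two divergences would then have the same $\pi$-integral. But their difference on $N$ is $2c\sum_i|\nabla f_i|^2>0$.
\end{proof}

\subsection{The Lorenz System}
Write $\theta=(\sigma,\rho,\beta)$, let $\theta_0$ be the classical value, and let $\lambda_u$ be the unstable eigenvalue at the origin. We use the following published description \cite{Tuc,AM17,AM16}. For $\theta$ near $\theta_0$, the attractor is a geometric Lorenz attractor with a $C^1$ strong stable foliation. Collapsing the leaves gives the suspension of a map $f$ on $[-1,1]\setminus\{0\}$ under a roof function $r$. Both are $C^1$, $f'>0$, an iterate of $f$ is uniformly expanding, $f(0^\pm)=\mp1$, and $f(\pm1)\in(-1,1)$. The map is locally eventually onto, so every point of $(-1,1)$ has dense preimages. As $y\to0^\pm$,
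\begin{equation}\label{eq:cusp}
r(y)\sim\lambda_u^{-1}\log(1/|y|),\qquad \log|f(y)\pm1|\sim(\beta/\lambda_u)\log|y| .
\end{equation}
The signs of $f^ny$ record the lobes visited. The sums $r_n=\sum_{j<n}r\circ f^j$ give the return times to a fixed section, up to a bounded error.

\begin{proof}[Proof of Theorem~\ref{thm:lorenz}]
Let $\theta$ be $\delta$-consistent, with $\delta$ small. The family is affine in $\theta$, so Lemma~\ref{lem:apriori} gives $|\theta-\theta_0|\le C\delta$. We write $f,r$ for the objects at $\theta_0$, and $\tilde f,\tilde r$ for those at $\theta$.

\emph{Step 1: a conjugacy of the interval maps.} Taking limits of time translates, every orbit of the attractor is followed within $\delta$, for all real times, by an orbit of the attractor at $\theta$. The two visit the same lobes and return at nearly the same times. Matching itineraries thus defines a strictly increasing map $h$, off the preimages of $0$, with
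\begin{equation}\label{eq:sums}
hf=\tilde fh,\qquad |r_n-\tilde r_n\circ h|\le C\quad\text{for all }n .
\end{equation}
By \eqref{eq:cusp} and the case $n=1$, we have $h(y)\to0$ as $y\to0$. A jump of $h$ at any other point $y$ is mapped by $\tilde f$ onto a jump at $f(y)$. Its iterates would grow without bound, so there are no jumps. Hence $h$ extends to a homeomorphism of the interval. By \eqref{eq:sums}, corresponding periodic orbits have equal flow periods.

\emph{Step 2: $h$ is $C^1$.} Fix a periodic point $p$ of $f$, with period $k$ and $\tau=r_k(p)$. Let $g$ be the inverse branch of $f^k$ fixing $p$, on a small interval $V$. For any inverse branch $\gamma:J\to V$ of an iterate $f^j$, define the $C^1$ function
\[
A_\gamma(y)=r_j(\gamma y)+\sum_{n\ge1}\big(r_k(g^n\gamma y)-\tau\big),\qquad y\in J .
\]
The open intervals $J$ cover $(-1,1)$. Suppose all differences $A_{\gamma_1}-A_{\gamma_2}$ were locally constant. Then the derivatives $A_\gamma'$ would glue to the derivative of a $C^1$ function $A$ on $(-1,1)$, and $A\circ f-A-r$ would be locally constant off $0$. So $A(f^2y)-A(y)-r(y)-r(fy)$ would be constant for small $y>0$. This is impossible, since $r(y)\to\infty$ and the other terms stay bounded.

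Hence some difference $B=A_{\gamma_1}-A_{\gamma_2}$ has nonzero derivative on an interval. Let $y$ in that interval satisfy $f^ly=p$. Consider the periodic orbit that makes $n$ turns near $p$, follows the branch $\gamma_i$ to a point near $y$, and returns in $l$ steps. Its flow period is $n\tau+A_{\gamma_i}(y)+r_l(y)+o(1)$. So $B(y)$ is a limit of differences of periods. Such $y$ are dense, and therefore $B=\tilde B\circ h$, where $\tilde B$ is the corresponding $C^1$ function at $\theta$.

On some subinterval both $B'$ and $\tilde B'\circ h$ are nonzero, and there $h$ is a $C^1$ diffeomorphism. Density of preimages and $hf=\tilde fh$ spread this property to all of $(-1,1)$.

It follows that corresponding periodic orbits have equal unstable multipliers. Since $h'(0)>0$, equations \eqref{eq:cusp} and \eqref{eq:sums} show that $\lambda_u$ is the same at $\theta$ and $\theta_0$. Since also $h'(f(-1))>0$, comparing $f^2$ and $\tilde f^2$ at $0^+$ shows that $\beta/\lambda_u$ is the same. By the characteristic equation at the origin, $\theta$ lies on the curve
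\begin{equation}\label{eq:curve}
\beta=8/3,\qquad \rho=1+\lambda_u+\lambda_u(\lambda_u+1)/\sigma,\qquad \lambda_u=\lambda_u(\theta_0).
\end{equation}

\emph{Step 3: excluding the curve.} Concatenating branches as in Step 2 gives a periodic orbit of $f$ passing close to $0$ on both sides. The corresponding orbit $P$ follows both unstable branches of the origin, so $u_1$ changes sign on it. Let $T$ be its period and $\mu>1$ its unstable multiplier.

If the theorem fails, there are parameters $\theta\ne\theta_0$ on \eqref{eq:curve}, arbitrarily near $\theta_0$, at which the continuation of $P$ has the same $T$ and $\mu$. By analyticity, $T$ and $\mu$ are constant along the curve near $\sigma=10$.

For $\sigma\ge10$ on the curve we have $1<\rho\le28$. The function $W=u_2^2+(u_3-\rho)^2$ satisfies $\dot W\le-2W+2\beta\rho\sqrt W$. On every periodic solution, therefore, $\sqrt W\le28\beta$ and $|u_1|\le\max|u_2|\le28\beta$.

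We claim that $P$ continues to all $\sigma\ge10$, with the same $T,\mu$ and with $u_1$ changing sign. Zeros of $u_1$ on a nonconstant periodic orbit are simple, since a double zero lies on the invariant $u_3$-axis. So they persist under continuation. At a finite endpoint of continuation, a subsequence of the orbits converges to a $T$-periodic solution on which $u_1$ has a zero. The only equilibrium with $u_1=0$ is the origin, which is hyperbolic and has no periodic orbits contained in a small neighbourhood. The limit is thus nonconstant. Its monodromy has eigenvalues $1$, $\mu$ and $e^{-(\sigma+1+\beta)T}/\mu$, so it is hyperbolic. The branch continues analytically past the endpoint, and $T,\mu$ remain constant. This proves the claim.

Finally, \eqref{eq:lorenz} gives
\[
\ddot u_1+(\sigma+1)\dot u_1+\sigma(u_3-\rho+1)u_1=0 .
\]
For large $\sigma$ we have $\sigma(28\beta+1)<(\sigma+1)^2/4$. Then $v=e^{(\sigma+1)t/2}u_1$ solves $\ddot v=Q(t)v$ with $Q>0$, and so has at most one zero. But a periodic function that changes sign has infinitely many zeros. This contradiction proves the theorem.
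\end{proof}

\section{On Full Well-Posedness}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The derivative $\dot\tau_P(v)$ is the integral of $v$ along $P$ against a periodic solution of the adjoint variational equation. So it depends only on $v|_P$, continuously and linearly. Rescaling time gives $\dot\tau_P(F)=-\tau_P$.

Choose distinct periodic orbits $P_0,\dots,P_q$ and put $v_0=F$. The determinant $\det(\dot\tau_{P_i}(v_j))$ is a continuous multilinear function of $(v_1,\dots,v_q)$. It is nonzero when each $v_j$ equals $F$ near $P_j$ and vanishes near the other chosen orbits. It is therefore nonzero on an open dense set, which proves the first assertion.

(i) No nonzero element of a resolved space vanishes on $\Lambda$. By Lemma~\ref{lem:apriori}, for large $T$ all fields consistent on $[0,T]$ lie within $C\delta$ of $F$. By the inverse function theorem, finitely many periods define an injective map on a neighbourhood of $F$ in $\HH$. Proposition~\ref{prop:clock} then shows that, for small $\delta$, only $F$ is consistent for all time. Any limit of fields consistent on $[0,T]$, as $T\to\infty$, is consistent for all time. Hence $R_T\to0$.

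(ii) Choose a basis $F,v_1,\dots,v_q$ of $\HH$. Write fields near $F$ as $G=(1+s)^{-1}F_\theta$, where $F_\theta=F+\sum\theta_iv_i$. If $(h_\theta,k_\theta)$ is the pair in (H2) for $F_\theta$, we may take
\[
h_G=h_\theta,\qquad 1+k_G=(1+s)(1+k_\theta).
\]

\emph{Upper bound.} Divide $[0,T]$ into consecutive intervals $I_1,\dots,I_{2q}$ of length $L=T/(2q)$. Define $Z=(Z_1,\dots,Z_q)$ by
\[
Z_j(\theta)=L^{-1/2}\Big(\int_{I_{2j}}k_\theta(x(t))\,dt-\int_{I_{2j-1}}k_\theta(x(t))\,dt\Big).
\]
Constants cancel in this difference. For large $T$, Lemmas~\ref{lem:lag} and~\ref{lem:apriori} therefore give $|Z(\theta)|\le C\delta/\sqrt T$ for every $G$ consistent on $[0,T]$.

We have $Z(0)=0$. By (H4), the matrix $DZ(0)$ converges in law to a matrix with independent, identically distributed Gaussian rows. Their covariance is nondegenerate. Indeed, the integral of $\theta\cdot\nabla_\theta k|_0$ over $P$ is $\dot\tau_P(\sum\theta_iv_i)$. Zero variance would make this equal to $c\tau_P$ for all $P$, with a single constant $c$. Then every $\dot\tau_P$ would vanish on $\sum\theta_iv_i+cF$, forcing $\theta=0$. So the limit matrix is almost surely invertible.

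Apply the moment bound in (H4) to the $\theta$-derivatives of $k_\theta$, up to an order greater than $2+q/2$. Sobolev embedding on a fixed parameter ball shows that $\mathbb E\sup_\theta|D^2Z|^2$ is bounded uniformly in $T$. Hence there are $c_1,M>0$ such that, for large $T$ and with probability at least $1-\varepsilon/4$,
\[
|Z(\theta)|\ge c_1|\theta|-M|\theta|^2\qquad\text{on the whole ball.}
\]
Almost every trajectory is dense in $\Lambda$, so $R_T\to0$ almost surely by (i). For large $T$, outside an event of probability $\varepsilon/4$, we can thus absorb the quadratic term for all consistent $G$. This gives $|\theta|\le C\delta/\sqrt T$. The bound $|\ell_G(x(0),T)|\le C\delta$ then gives $|s|\le C|\theta|+C\delta/T$, and the upper bound follows.

\emph{Lower bound.} Take $\theta=(c\delta/\sqrt T,0,\dots,0)$, and choose $s$ so that $k_G$ has mean zero. Then $k_G$ is $1+s$ times the centred function $k_\theta$. Expand it to first order in $\theta$ and apply (H4). There is $M$, independent of $c\le1$ and $\delta$, such that for large $T$, with probability at least $1-\varepsilon/2$,
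\[
\sup_{t\le T}|\ell_G(x(0),t)|\le M\big(|\theta|\sqrt T+|\theta|^2T\big)=M(c\delta+c^2\delta^2).
\]
By (H2), the trajectory $\psi^th_G(x(0))$ stays within $C(|\theta|+\sup_t|\ell_G|)$ of $x(t)$. For small $c$ this is at most $\delta$. So $G$ is consistent on $[0,T]$, and $R_T\ge\|G-F\|\ge C^{-1}\delta/\sqrt T$.
\end{proof}

\end{document}
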